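# A fourth-root law for cross gains in plug-and-play distributed state estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the plug-and-play estimator of Riverso, Farina, Scattolini and Ferrari-Trecate, each local estimator processes the outputs of its parents through static cross gains. This paper asks how much coupling such gains tolerate, compared with an ideal use of the same outputs. We consider linear subsystems of order at most $n$, with noise-free outputs, symmetric polytopic error bounds and given local gains. Coupling and disturbances are measured by local indices $\lambda$ and $\omega$, normalized so that an ideal estimator works whenever $\lambda+\omega<1$. Classical projection constants give cross gains a threshold of order $n^{-1/2}$. We show that the correct exponent is $1/4$. If the local error dynamics halve the error sets in $T$ steps and $\lambda+\omega\le\frac13\,(n(2+\ln T))^{-1/4}$, one semidefinite program per edge yields gains that guarantee the error bounds and nominal convergence, for any network size. Conversely, if $n$ is a power of two, $\lambda>\sqrt2\,n^{-1/4}$ and $\omega>0$, there are networks on which no choice of gains meets the bounds. The existing least-squares rule for cross gains can fail as soon as $\lambda>2n^{-1/2}$.

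## 1 Introduction

A Distributed State Estimator (DSE) assigns to each subsystem of a large plant a Local State Estimator (LSE). In the scheme of [1], an LSE has the order of its subsystem and receives data from its parents only. A local small-gain test certifies that the estimation errors stay in prescribed sets, so subsystems can be added in a Plug-and-Play (PnP) fashion. A distinctive element of this scheme is the *cross gain* $L_{ij}$, through which subsystem $i$ uses the output of a parent $j$ to offset that parent's error. In [1], $L_{ij}$ minimizes either the Frobenius norm or the entry-wise 1-norm of a weighted coupling matrix. The same two rules appear in [2], where parents' outputs are shown to be decisive for a power network. The PnP estimator is combined with predictive control in [3]. These works give sufficient design conditions, but they do not compare cross gains with the best use of the transmitted outputs.

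For a single edge and a single time step, this comparison is classical. Linear rules are optimal for estimating one linear functional [4], and for vectors if the estimate may lie in a larger space [5]. Otherwise linearity costs a projection constant, which is at most $\sqrt n$ in dimension $n$ [6] and can be as large as $\sqrt n/2$ [7]. Paying this price on every edge gives a guarantee for couplings $\sqrt n$ times weaker than the ideal threshold. To our knowledge, nothing better follows from the literature.

We show that the price need only be paid on every second edge of a path, even when the graph has odd cycles and the gains are static. Each subsystem publishes an ellipsoid in addition to its error polytope. One and the same cross gain sends polytopic errors into the ellipsoid at a cost of order $\sqrt n$, and ellipsoidal errors into the polytope at a constant cost. The resulting threshold has order $n^{-1/4}$, up to the fourth root of the logarithm of the local settling time. We also prove that no gains, however designed, improve the exponent.

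Several ingredients are known. The ellipsoid comes from D-optimal design [8], and reweighted orthogonal projections are standard in Banach space theory [9]. Hankel operators were used for bounding peak gains in [10], and our invariant sets are built as in [11]. A fourth root obtained by spreading a factor $\sqrt n$ over two steps also occurs in the approximation of the joint spectral radius [12], where no gains have to be designed.

Section 2 defines the estimator and the ideal benchmark. Section 3 states the main results and the synthesis procedure, and Section 4 treats PnP operations. Section 5 constructs the extremal networks, and Section 6 concludes. Proofs are in the Appendix.

**Notation.** The symbol $\oplus$ is the Minkowski sum, $A^\flat$ is the pseudo-inverse, $\mathbf 1$ is the all-ones vector and $\preceq$ is the semidefinite order. Unless stated otherwise, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual vector norms or the induced matrix norms. A *projection onto* a subspace $V$ is a linear map with range $V$ that fixes $V$ pointwise. A set is Robust Positively Invariant (RPI) if no admissible disturbance can drive a trajectory out of it.

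## 2 Distributed state estimator

Consider finitely many subsystems

$$x_i^+=A_{ii}x_i+B_iu_i+\sum_{j\in\mathcal N_i}A_{ij}x_j+D_iw_i,\qquad y_i=C_ix_i, \tag{1}$$

where $x_i\in\mathbb R^{n_i}$ and $\mathcal N_i$ is the set of parents of $i$. The disturbance $w_i$ lies in a compact convex set $\mathbb W_i=-\mathbb W_i$. Throughout, $n$ is an upper bound on the local orders $n_i$. The LSE of [1] is

$$\tilde x_i^+=A_{ii}\tilde x_i+B_iu_i-L_{ii}(y_i-C_i\tilde x_i)+\sum_{j\in\mathcal N_i}\big[A_{ij}\tilde x_j-\delta_{ij}L_{ij}(y_j-C_j\tilde x_j)\big], \tag{2}$$

where $\delta_{ij}\in\{0,1\}$ records whether $y_j$ is sent to $i$. The error $e_i=x_i-\tilde x_i$ obeys

$$e_i^+=\bar A_{ii}e_i+\sum_{j\in\mathcal N_i}\bar A_{ij}e_j+D_iw_i, \tag{3}$$

with $\bar A_{ii}=A_{ii}+L_{ii}C_i$ and $\bar A_{ij}=A_{ij}+\delta_{ij}L_{ij}C_j$. Let $\bar{\mathbf A}$ be the matrix with these blocks. The error must remain in

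$$\mathbb E_i=\{e:\|H_ie\|_\infty\le1\},$$

where $H_i$ has full column rank and rows $h_{ia}^\top$. These sets include the zonotopes of [1].

We call the gains **admissible** if $\bar{\mathbf A}$ is Schur and there are sets $\mathbb S_i\subseteq\mathbb E_i$, each with the origin in its interior, whose product is RPI for (3). The errors then respect their bounds whenever they start in $\prod_i\mathbb S_i$, and they tend to zero if there are no disturbances.

Fix local gains $L_{ii}$ such that every $\bar A_{ii}$ is Schur. Errors of parent $j$ that lie in $V_{ij}=\ker(\delta_{ij}C_j)$ produce no innovation at subsystem $i$, so no cross gain can act on them. Their effect is measured by

$$c_{ij}(a,k)=\max\{h_{ia}^\top\bar A_{ii}^kA_{ij}v:\ v\in\mathbb E_j\cap V_{ij}\}.$$

For $\rho$ larger than the spectral radius of $\bar A_{ii}$, define

$$\lambda_i(\rho)=\max_a\sum_{j\in\mathcal N_i}\sum_{k\ge0}\rho^{-k}c_{ij}(a,k),\qquad \omega_i=\max_a\sum_{k\ge0}\max_{w\in\mathbb W_i}h_{ia}^\top\bar A_{ii}^kD_iw. \tag{4}$$

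We call $\lambda_i=\lambda_i(1)$ the *coupling index* and $\omega_i$ the *disturbance index*. By linear programming duality, there are vectors $\zeta_{ij}(a,k)$ such that

$$h_{ia}^\top\bar A_{ii}^kA_{ij}v=\zeta_{ij}(a,k)^\top H_jv\quad\forall v\in V_{ij},\qquad\|\zeta_{ij}(a,k)\|_1=c_{ij}(a,k). \tag{5}$$

The next statement adapts the idea of [5] and explains why $\lambda_i$ is the natural benchmark.

**Proposition 1.**

(I) For all cross gains, the small-gain quantity of [1], $\beta_i=\sum_{j\in\mathcal N_i}\sum_{k\ge0}\|H_i\bar A_{ii}^k\bar A_{ij}H_j^\flat\|_\infty$, satisfies $\beta_i\ge\lambda_i$.

(II) Let $\lambda_i+\omega_i<1$ for all $i$. There is a linear estimator, with unlimited memory and parent-to-child communication, that produces vectors $z_i(t)$ with $\|H_ix_i(t)-z_i(t)\|_\infty\le1$ for all $t$, provided the initial errors are small enough. Any $\hat x_i$ with $\|H_i\hat x_i-z_i\|_\infty\le1$ then has its error in $2\mathbb E_i$.

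*Proof.* See Appendix 7.1. ∎

The ideal threshold is therefore independent of $n$.

**Problem 1.** How small must $\lambda_i$ and $\omega_i$ be, as a function of $n$, for admissible cross gains to exist on every network? Can such gains be designed locally?

## 3 Decentralization of cross-gain design

For $\rho\in(0,1)$, let

$$\kappa(\rho)=\sum_{k\ge0}\frac{\rho^{2k}}{k+1}=\frac1{\rho^2}\ln\frac1{1-\rho^2}.$$

**Proposition 2.** Let $\rho\in(0,1)$ exceed the spectral radius of every $\bar A_{ii}$, and set $\tau=(n\kappa(\rho))^{-1/4}$. If

$$\sqrt2\,\lambda_i(\rho)+2\omega_i<\tau\qquad\text{for all }i, \tag{6}$$

then Algorithm 1 below produces admissible gains. The gain $L_{ij}$ depends only on $\rho$, $A_{ij}$, $\delta_{ij}$ and the data of subsystems $i$ and $j$.

*Proof.* See Appendix 7.2. ∎

**Corollary 1.** Suppose that, for some integer $T\ge1$ and all $i$,

$$(\bar A_{ii})^{T}\,\mathbb E_i\subseteq\tfrac12\mathbb E_i\qquad\text{and}\qquad\lambda_i+\omega_i\le\tfrac13\big(n(2+\ln T)\big)^{-1/4}.$$

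Then Algorithm 1 with $\rho=(3/4)^{1/T}$ produces admissible gains.

*Proof.* See Appendix 7.3. ∎

The converse concerns actual error trajectories, so it does not depend on any particular test.

**Proposition 3.** Let $n\ge2$ be a power of two and let $\lambda,\omega,R>0$. In each of the two cases below there is an acyclic network with $n_i\le n$, $A_{ii}=0$ and $\delta_{ij}=1$, whose indices for $L_{ii}=0$ satisfy $\lambda_i\le\lambda$ and $\omega_i\le\omega$, and which has the stated property.

(I) Let $\lambda>\sqrt2\,n^{-1/4}$. For all local gains, all cross gains and all initial errors, some admissible disturbance gives $e_i(t)\notin R\,\mathbb E_i$ for some $i$ and $t$.

(II) Let $\lambda>2n^{-1/2}$. The same conclusion holds for all gains such that $\bar A_{ij}=A_{ij}\Pi_j$ for $j\in\mathcal N_i$, where $\Pi_j$ is a projection onto $\ker C_j$ that does not depend on the child $i$. The Frobenius rule of [1] always produces gains of this form.

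*Proof.* The networks are constructed in Section 5 and analyzed in Appendix 7.4. ∎

**Remark 1.** If all $\bar A_{ii}$ vanish, then $\lambda_i(\rho)=\lambda_i$, and $\kappa(\rho)\to1$ as $\rho\to0$. For this class, small disturbances and $n$ a power of two, the threshold in Problem 1 lies between $n^{-1/4}/\sqrt2$ and $\sqrt2\,n^{-1/4}$. By Corollary 1, it has order $n^{-1/4}$ for every fixed $T$. □

To explain Proposition 2, associate with a family $\mathbb X=(\mathbb X_j)$ of compact convex sets the set

$$\mathcal R_i(\mathbb X)=\bigoplus_{k\ge0}\bigoplus_{j\in\mathcal N_i}\bar A_{ii}^k\bar A_{ij}\mathbb X_j .$$

It collects the errors that parents with $e_j\in\mathbb X_j$ can induce in subsystem $i$. The algorithm finds ellipsoids $\mathbb G_i\subseteq\mathbb E_i$ and cross gains such that

$$\mathcal R_i(\mathbb E)\subseteq\sqrt{2n_i\kappa(\rho)}\;\lambda_i(\rho)\,\mathbb G_i,\qquad \mathcal R_i(\mathbb G)\subseteq\sqrt2\,\lambda_i\,\mathbb E_i. \tag{7}$$

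The dimension enters only one of the two inclusions, and they alternate along every path. Subsystem $i$ promises its children that its error lies in

$$\mathbb O_i=\tfrac1{1+\tau}(\tau\mathbb E_i\oplus\mathbb G_i)\subseteq\mathbb E_i. \tag{8}$$

**Remark 2.** The Kadec–Snobar theorem [6] states that every $d$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt d$. It yields gains with $\mathcal R_i(\mathbb E)\subseteq\sqrt n\,\lambda_i\mathbb E_i$, and hence a threshold $n^{-1/2}$. Two changes are needed to pass this order. By Proposition 3(II), a parent cannot use one projection for all its children. The test must also assume more about the parents than $e_j\in\mathbb E_j$, as shown in Section 5.1. □

### 3.1 Optimization-based synthesis of cross gains

For a nonnegative vector $\nu$ indexed by the rows of $H_j$, write $Z_j(\nu)=\sum_b\nu_bh_{jb}h_{jb}^\top$.

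---

**Algorithm 1** (executed by subsystem $i$)

**Input:** $\rho$, $\bar A_{ii}$, $H_i$, and $A_{ij},\delta_{ij},C_j,H_j$ for $j\in\mathcal N_i$.
**Output:** the ellipsoid $\mathbb G_i$ and the gains $L_{ij}$.

1. Let $F_i=\bar A_{ii}/\rho$ and $X_{ia}=\sum_{l\ge0}(F_i^l)^\top h_{ia}h_{ia}^\top F_i^l$. Find a probability vector $\mu_i$ maximizing $\log\det X_i$, where $X_i=\sum_a\mu_{ia}X_{ia}$. Set
$$G_i=\frac1{n_i}\sum_{l\ge0}F_i^lX_i^{-1}(F_i^l)^\top,\qquad\mathbb G_i=\{e:e^\top G_i^{-1}e\le1\},$$
and send $G_i$ to the children.

2. For each parent $j$, form the vector
$$\pi_{ij}=\sum_a\mu_{ia}\sum_{k\ge0}\rho^{-k}|\zeta_{ij}(a,k)|,$$
with entry-wise absolute values. Find a projection $\Pi_{ij}$ onto $V_{ij}$ and a vector $\nu\ge0$ such that
$$\mathbf 1^\top\nu=\mathbf 1^\top\pi_{ij},\qquad\Pi_{ij}^\top Z_j(\pi_{ij})\Pi_{ij}\preceq2Z_j(\nu), \tag{9a}$$
$$h_{jb}^\top\Pi_{ij}G_j\Pi_{ij}^\top h_{jb}\le2\quad\text{for all }b. \tag{9b}$$

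3. Set $L_{ij}=-A_{ij}(I-\Pi_{ij})C_j^\flat$.

---

Step 1 consists of Lyapunov equations and a concave maximization, and it uses local data only. The series in step 2 converges geometrically. Projections onto $V_{ij}$ form an affine set, so Schur complements turn (9) into a semidefinite program. Lemma 2 shows that it is always feasible. Finally, $I-\Pi_{ij}$ vanishes on $\ker C_j$, and is zero if $\delta_{ij}=0$. Step 3 therefore gives $\bar A_{ij}=A_{ij}\Pi_{ij}$.

## 4 Plug-and-play operations

The numbers $n$ and $\rho$ are fixed in advance for the whole plant. As in [1], subsystems are added and removed offline, and the diagonal blocks of the other subsystems do not change.

### 4.1 Plugging in operation

A new subsystem must have order at most $n$ and a local error matrix of spectral radius less than $\rho$. The new subsystem and its children check (6), which requires no cross gain. If the tests succeed, the newcomer executes step 1, and steps 2 and 3 are executed for the new edges only.

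No existing gain is retuned. The children's invariant sets are recomputed from (12), but their promised sets (8) are unchanged. The update therefore goes no further.

### 4.2 Unplugging operation

Removing a subsystem deletes nonnegative terms from the sums defining $\lambda_i(\rho)$. Condition (6) is preserved, and the remaining gains stay admissible.

## 5 Examples

Let $U$ be the Sylvester–Hadamard matrix of order $n$ divided by $\sqrt n$. It is symmetric and orthogonal, has zero trace, and has entries $\pm n^{-1/2}$. The subspace $V=\ker(I-U)$ has dimension $n/2$. Every projection $\Pi$ onto $V$ satisfies $U\Pi=\Pi$. Following Sobczyk [7], we get

$$\frac1n\sum_{a,b}|\Pi_{ba}|\ \ge\ \frac{\operatorname{tr}(U\Pi)}{\sqrt n}=\frac{\sqrt n}2. \tag{10}$$

### 5.1 Networks on which all gains fail

We use two kinds of subsystem, both with $A_{ii}=0$.

- A *collector* has state space $\mathbb R^n$, output matrix $I-U$ and error set $[-1,1]^n$.
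- A *relay* has state space $V\cong\mathbb R^{n/2}$, output matrix $0$ and error set $V\cap[-1,1]^n$. Its only parent is a collector, and the coupling map is $\frac\lambda2(I+U)$.

Fix an integer $K\ge1$. The network $\mathcal G_1$ consists of one collector followed by one *terminal* relay. This collector is a *source*: it has no parents, $D_i=\omega I$ and $\mathbb W_i=[-1,1]^n$. Only sources are disturbed.

A *port* of $\mathcal G_k$ is a pair $(q,b)$, where $q$ is a terminal relay and $b\in\{1,\dots,n\}$. Its signal is the $b$-th coordinate of $x_q\in V\subset\mathbb R^n$.

To build $\mathcal G_{k+1}$, take $nK$ disjoint copies of $\mathcal G_k$, indexed by $(a,c)\in\{1,\dots,n\}\times\{1,\dots,K\}$. For every way $\sigma$ of selecting one port in each copy, add a collector with dynamics

$$(x^+)_a=\frac\lambda K\sum_{c=1}^K\big(\text{signal of the port }\sigma(a,c)\big),\qquad a=1,\dots,n,$$

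and a relay fed by it. The new relays are the terminal ones. With $L_{ii}=0$, definition (4) gives $\lambda_i\le\lambda$ and $\omega_i\le\omega$ for all subsystems.

Whatever the cross gain of a relay, its matrix $\bar A_{ij}$ maps into $V$ and equals $\lambda I$ on $V$. It is thus $\lambda$ times a projection onto $V$. By (10), $\bar A_{ij}\mathbb E_j\not\subseteq\mathbb E_i$ when $\lambda>2n^{-1/2}$, so a test that assumes only $e_j\in\mathbb E_j$ must reject every design. Yet Proposition 2 gives admissible gains whenever $\lambda<n^{-1/4}/\sqrt2$ and $\omega$ is small.

For $\sqrt2\,n^{-1/4}<\lambda<1$, the obstruction is the order of the LSE. Give each relay an estimator state $z_i\in\mathbb R^n$ with update $z_i^+=\lambda(\tilde x_j-y_j/2)$, and let its children use $z_i$ as the estimate. Then $(x_i-z_i)^+=\lambda e_j$, and errors contract along every edge.

### 5.2 Networks on which the Frobenius rule fails

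Delete the relays from the construction, and let ports read the coordinates of the terminal collectors directly. All error sets are now cubes, and the bounds $\lambda_i\le\lambda$ and $\omega_i\le\omega$ still hold. These are the networks of Proposition 3(II). If $\lambda,\omega<1$, zero gains are admissible for them, so the Frobenius rule does worse than ignoring the parents' outputs.

### 5.3 The 1-norm rule

The other rule of [1] minimizes the entry-wise 1-norm of $H_i\bar A_{ij}H_j^\flat$. Take two subsystems of order three, with $H_1=H_2=I$, zero local gains and $0<\lambda<1$. Let

$$A_{11}=0,\quad C_1=\mathbf 1^\top,\quad D_1=\lambda I,\quad\mathbb W_1=[-1,1]^3,$$

$$A_{22}=\tfrac{1-\lambda^3}3\mathbf 1\mathbf 1^\top,\quad A_{21}=\lambda\big(I-\tfrac13\mathbf 1\mathbf 1^\top\big),\quad C_2=0,\quad D_2=0,$$

with $\delta_{21}=1$ and $A_{12}=0$. Choose $\rho=1-\lambda^3/2$. Since $A_{22}A_{21}=0$, we have $\lambda_2(\rho)=\omega_1=\lambda$, and the other indices vanish. As $\kappa(\rho)=O(\ln(1/\lambda))$, condition (6) holds for all small $\lambda$.

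Row by row, the 1-norm rule minimizes $|1+s|+2|s|$ over $s\in\mathbb R$, and so returns $\bar A_{21}=\lambda I$. Under the constant disturbance $w_1=\mathbf 1$, the error $e_2$ then tends to $\mathbf 1/\lambda\notin\mathbb E_2$.

## 6 Conclusions

For a fixed local settling time, static cross gains lose a worst-case factor of order $n^{1/4}$ in tolerable coupling, relative to an ideal use of the parents' outputs. An edge-by-edge convex design attains this order, and centralized design cannot improve it.

We have not determined whether the factor $(2+\ln T)^{1/4}$ is necessary. The positive result takes the local gains as given and does not optimize them. The networks in the lower bound are very large, and better thresholds may hold when each subsystem has few neighbors.

## 7 Appendix

### 7.1 Proof of Proposition 1

(I) For $v\in\mathbb E_j\cap V_{ij}$ we have $A_{ij}v=\bar A_{ij}H_j^\flat H_jv$ and $\|H_jv\|_\infty\le1$. Hence $c_{ij}(a,k)\le\|H_i\bar A_{ii}^k\bar A_{ij}H_j^\flat\|_\infty$. Summing over $j$ and $k$ proves the claim.

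(II) By (5), there are vectors $\eta_{ij}(a,k)$ with

$$h_{ia}^\top\bar A_{ii}^kA_{ij}=\zeta_{ij}(a,k)^\top H_j+\delta_{ij}\eta_{ij}(a,k)^\top C_j.$$

Substitute $A_{ii}x_i=\bar A_{ii}x_i-L_{ii}y_i$ in (1) and iterate. This gives

$$h_{ia}^\top x_i(t)=h_{ia}^\top\bar A_{ii}^tx_i(0)+\sum_{k<t}\Big[h_{ia}^\top\bar A_{ii}^k(B_iu_i-L_{ii}y_i+D_iw_i)+\sum_{j\in\mathcal N_i}\big(\zeta_{ij}(a,k)^\top H_jx_j+\delta_{ij}\eta_{ij}(a,k)^\top y_j\big)\Big],$$

where the signals in the bracket are taken at time $t-1-k$. Define the $a$-th entry of $z_i(t)$ by the same formula, with $x_i(0)$, $w_i$ and $H_jx_j$ replaced by $\tilde x_i(0)$, $0$ and $z_j$. If the claimed bound holds at all times before $t$, then

$$\|H_ix_i(t)-z_i(t)\|_\infty\le\|H_i\bar A_{ii}^te_i(0)\|_\infty+\omega_i+\lambda_i.$$

Induction on $t$ proves the bound whenever $\sup_t\|H_i\bar A_{ii}^te_i(0)\|_\infty\le1-\lambda_i-\omega_i$ for all $i$. ∎

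### 7.2 Proof of Proposition 2

The first lemma is the Kiefer–Wolfowitz argument [8], applied to Gramians.

**Lemma 1.** $h_{ia}^\top G_ih_{ia}\le1$ for all $a$. Equivalently, $\mathbb G_i\subseteq\mathbb E_i$.

*Proof.* Uniform weights give a positive definite matrix, so the optimal $X_i$ is positive definite, and so is $G_i$. At the optimum, the derivative of $\log\det$ toward the $a$-th vertex of the simplex is nonpositive. This means $\operatorname{tr}(X_i^{-1}X_{ia})\le n_i$. The left side equals $n_ih_{ia}^\top G_ih_{ia}$. ∎

**Lemma 2.** Problem (9) is feasible.

*Proof.* We drop the indices $i$ and $j$. By homogeneity, we may assume that $\pi$ is a probability vector. If $\pi=0$, then (9a) holds with $\nu=0$ for every $\Pi$, and we obtain (9b) by running the argument with any probability vector.

Let $\mathcal P$ be the set of projections onto $V$ that satisfy (9a) for some probability vector $\nu$. This set is convex, because (9a) is jointly convex in $(\Pi,\nu)$. It is closed, because the simplex is compact. For a probability vector $\theta$, put

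$$f(\Pi,\theta)=\sum_b\theta_b\,h_b^\top\Pi G\Pi^\top h_b=\operatorname{tr}\big(\Pi^\top Z(\theta)\Pi\,G\big).$$

Fix $\theta$, and let $\nu=(\pi+\theta)/2$ and $Z=Z(\nu)$. Every vector has a nearest point in $V$ for the seminorm defined by $Z$. Hence $V$ and $V'=\{x:v^\top Zx=0\ \ \forall v\in V\}$ span the whole space. Let $\Pi$ be the projection onto $V$ along a complement contained in $V'$. By Pythagoras' theorem, $\Pi^\top Z\Pi\preceq Z$.

Since $Z(\pi)\preceq2Z$, we have $\Pi\in\mathcal P$. Since $Z(\theta)\preceq2Z$, Lemma 1 gives

$$f(\Pi,\theta)\le2\operatorname{tr}(ZG)=2\sum_b\nu_bh_b^\top Gh_b\le2.$$

The function $f$ is continuous, convex in $\Pi$ on the convex set $\mathcal P$, and linear in $\theta$ on a compact simplex. Under these hypotheses, the minimax theorem [13] gives

$$\inf_{\Pi\in\mathcal P}\max_\theta f=\sup_\theta\inf_{\Pi\in\mathcal P}f\le2.$$

Because $G\succ0$ and the vectors $h_b$ span the space, $\max_\theta f$ is coercive in $\Pi$. The infimum is therefore attained, and a minimizer satisfies (9b). ∎

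**Lemma 3.** The inclusions (7) hold.

*Proof.* By (9b), $\Pi_{ij}\mathbb G_j\subseteq\sqrt2\,(\mathbb E_j\cap V_{ij})$. Together with $\bar A_{ij}=A_{ij}\Pi_{ij}$ and (4), this proves the second inclusion.

For the first inclusion, fix $i$ and write $F=F_i$, $\Lambda=\lambda_i(\rho)$ and $p_j=\mathbf 1^\top\pi_{ij}$. By (4) and (5), $\sum_jp_j\le\Lambda$. By (9a),

$$(\Pi_{ij}e)^\top Z_j(\pi_{ij})(\Pi_{ij}e)\le2p_j\qquad\forall e\in\mathbb E_j. \tag{11}$$

Take points $e_{jk}\in\mathbb E_j$ and a finitely supported real sequence $(\alpha_k)$. Define

$$v_{jk}=\alpha_k\Pi_{ij}e_{jk}\in V_{ij},\qquad x=\sum_{j,k}F^kA_{ij}v_{jk}.$$

Let $s_{jb}(a,k)$ be the $b$-th entry of $\rho^{-k}\zeta_{ij}(a,k)$. By (5), for all $a$ and all $l\ge0$,

$$h_{ia}^\top F^lx=\sum_{j,k,b}s_{jb}(a,k+l)\,h_{jb}^\top v_{jk}.$$

The absolute values of the coefficients sum to at most $\Lambda$. The Cauchy–Schwarz inequality gives

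$$(h_{ia}^\top F^lx)^2\le\Lambda\sum_{j,k,b}|s_{jb}(a,k+l)|\,(h_{jb}^\top v_{jk})^2.$$

Multiply by $\mu_{ia}$ and sum over $a$ and $l$. For each $k$, the sum $\sum_{a,l}\mu_{ia}|s_{jb}(a,k+l)|$ is at most the $b$-th entry of $\pi_{ij}$. Using (11), we obtain

$$x^\top X_ix\le\Lambda\sum_{j,k}v_{jk}^\top Z_j(\pi_{ij})v_{jk}\le2\Lambda^2\sum_k\alpha_k^2.$$

For $\xi\in\mathbb R^{n_i}$, let

$$g_k(\xi)=\sum_{j\in\mathcal N_i}\max_{e\in\mathbb E_j}\xi^\top F^k\bar A_{ij}e,$$

and choose the points $e_{jk}$ as the maximizers. Then

$$\sum_k\alpha_kg_k(\xi)=\xi^\top x\le\big(\xi^\top X_i^{-1}\xi\big)^{1/2}\Big(2\Lambda^2\sum_k\alpha_k^2\Big)^{1/2}.$$

Since $(\alpha_k)$ is arbitrary, $\sum_kg_k(\xi)^2\le2\Lambda^2\,\xi^\top X_i^{-1}\xi$. Apply this inequality to $(F^l)^\top\xi$, note that $g_k((F^l)^\top\xi)=g_{k+l}(\xi)$, and sum over $l\ge0$. The result is

$$\sum_k(k+1)\,g_k(\xi)^2\le2n_i\Lambda^2\,\xi^\top G_i\xi.$$

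The support function of $\mathcal R_i(\mathbb E)$ at $\xi$ is $\sum_k\rho^kg_k(\xi)$. By the Cauchy–Schwarz inequality, it is at most

$$\kappa(\rho)^{1/2}\Big(\sum_k(k+1)g_k(\xi)^2\Big)^{1/2}\le\sqrt{2n_i\kappa(\rho)}\;\Lambda\,(\xi^\top G_i\xi)^{1/2}.$$

Since $(\xi^\top G_i\xi)^{1/2}$ is the support function of $\mathbb G_i$, the first inclusion follows. ∎

We now prove the proposition. For $\epsilon_i>0$, define the compact convex set

$$\mathbb S_i=\bigoplus_{k\ge0}\bar A_{ii}^k\Big(\bigoplus_{j\in\mathcal N_i}\bar A_{ij}\mathbb O_j\oplus D_i\mathbb W_i\oplus\epsilon_i\mathbb E_i\Big). \tag{12}$$

It has the origin in its interior. Choose $r_i$ with $\bigoplus_k\bar A_{ii}^k\mathbb E_i\subseteq r_i\mathbb E_i$. We have $\tau\le1$ and $\tau\sqrt{n_i\kappa(\rho)}\le1/\tau$, so (4), (7) and (8) give

$$(1+\tau)\,\mathbb S_i\subseteq\frac{\sqrt2\,\lambda_i(\rho)}\tau\,\mathbb G_i\ \oplus\ \big(\sqrt2\,\lambda_i+2\omega_i+2\epsilon_ir_i\big)\mathbb E_i.$$

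By (6), the first coefficient is less than $1$. Since $\lambda_i\le\lambda_i(\rho)$, the second is less than $\tau$ for small $\epsilon_i$. Hence $\mathbb S_i\subseteq\mathbb O_i\subseteq\mathbb E_i$ for all $i$. It now follows from (12) that

$$\bar A_{ii}\mathbb S_i\oplus\bigoplus_{j\in\mathcal N_i}\bar A_{ij}\mathbb S_j\oplus D_i\mathbb W_i\oplus\epsilon_i\mathbb E_i\subseteq\mathbb S_i.$$

Thus $\mathbb S=\prod_i\mathbb S_i$ is RPI. With $\epsilon=\min_i\epsilon_i$, we also have $\bar{\mathbf A}\mathbb S\oplus\epsilon\mathbb S\subseteq\mathbb S$. Comparing support functions gives $\bar{\mathbf A}\mathbb S\subseteq(1-\epsilon)\mathbb S$, so $\bar{\mathbf A}$ is Schur. ∎

### 7.3 Proof of Corollary 1

The spectral radius of $\bar A_{ii}$ is at most $2^{-1/T}<\rho$. Fix $i$ and $a$, and let $t_l=\sum_j\sum_{k\ge lT}c_{ij}(a,k)$. The set $\bigoplus_{j,k}\bar A_{ii}^kA_{ij}(\mathbb E_j\cap V_{ij})$ lies in $\lambda_i\mathbb E_i$. The number $t_l$ is the support function at $h_{ia}$ of its image under $\bar A_{ii}^{lT}$, so $t_l\le2^{-l}\lambda_i$. Summation by parts yields

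$$\sum_{j,k}\rho^{-k}c_{ij}(a,k)\le\sum_{l\ge0}\big(\tfrac43\big)^{l+1}(t_l-t_{l+1})=\tfrac43t_0+\tfrac13\sum_{l\ge1}\big(\tfrac43\big)^lt_l\le2\lambda_i.$$

Hence $\lambda_i(\rho)\le2\lambda_i$. Splitting the series for $\kappa$ into blocks of length $T$ gives

$$\kappa(\rho)\le1+\ln T+\sum_{l\ge1}\frac{(9/16)^l}l=1+\ln T+\ln\tfrac{16}7<2+\ln T.$$

Since $2\sqrt2<3$, condition (6) holds. ∎

### 7.4 Proof of Proposition 3

#### 7.4.1 Proof of (I)

Choose $\epsilon\in(0,\frac12)$ such that

$$g=(1-2\epsilon)\lambda^2\sqrt n/2>1,$$

and take $K=\lceil n^3/\epsilon^3\rceil$ in Section 5.1. Assume first that the initial errors are zero and that the disturbances act at time $0$ only.

All paths from sources to a given subsystem have the same length. Its error is zero until the disturbance first reaches it, so local gains do not affect its value at that instant. The terminal relays of $\mathcal G_k$ are first reached at time $2k$. For a port $(q,b)$, let $v(q,b)$ be the maximum of the $b$-th coordinate of $e_q(2k)$ over all disturbances. Set $m_k=\frac12\omega\lambda\sqrt n\,g^{k-1}$.

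*Claim.* For all gains, at least a fraction $1-\epsilon$ of the terminal relays $q$ of $\mathcal G_k$ satisfy $\frac1n\sum_bv(q,b)\ge m_k$.

For $k=1$, the source error ranges over $\omega[-1,1]^n$, and the relay applies $\lambda\Pi$ for some projection $\Pi$ onto $V$. The claim follows from (10).

Assume the claim for $k$, and fix the gains of $\mathcal G_{k+1}$. Distinct copies of $\mathcal G_k$ have distinct sources, whose disturbances can be chosen independently. At time $2k+1$, the error of the collector associated with $\sigma$ therefore ranges over the whole box with half-widths

$$d_a(\sigma)=\frac\lambda K\sum_{c=1}^Kv(\sigma(a,c)),\qquad a=1,\dots,n.$$

Its relay $q$ applies $\lambda\Pi$, where the projection $\Pi$ may depend on $\sigma$. By (10),

$$\frac1n\sum_bv(q,b)=\frac\lambda n\sum_{a,b}|\Pi_{ba}|\,d_a(\sigma)\ge\frac{\lambda\sqrt n}2\min_ad_a(\sigma). \tag{13}$$

Draw $\sigma$ uniformly at random. The variables

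$$Y_{ac}=\min\{v(\sigma(a,c)),\,nm_k\}$$

are independent and lie in $[0,nm_k]$. If $n$ nonnegative numbers have mean at least $m_k$, this remains true after truncation at $nm_k$. The induction hypothesis, applied to each copy, thus shows that each $Y_{ac}$ has expectation at least $(1-\epsilon)m_k$.

By Chebyshev's inequality and a union bound over $a$,

$$\Pr\Big[\min_ad_a(\sigma)<(1-2\epsilon)\lambda m_k\Big]\le n\cdot\frac{n^2}{K\epsilon^2}\le\epsilon. \tag{14}$$

Together, (13) and (14) prove the claim for $k+1$.

Choose $k$ with $m_k>R$. Then some coordinate of the error of some terminal relay exceeds $R$ under an admissible disturbance $w$. For a nonzero initial error, linearity shows that one of $w$ and $-w$ gives this coordinate an absolute value larger than $R$. ∎

#### 7.4.2 Proof of (II)

Use the networks of Section 5.2, with $\epsilon$ such that $g=(1-2\epsilon)\lambda\sqrt n/2>1$ and with $K=\lceil n^3/\epsilon^3\rceil$. For a terminal collector $q$ of $\mathcal G_k$, let $v(q,b)$ be the maximum of the $b$-th coordinate of $\Pi_qe_q(k)$. Every child that selects the port $(q,b)$ receives this same quantity, because $\Pi_q$ does not depend on the child.

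Inequality (13) now holds without the factor $\lambda$, and (14) is unchanged. The induction therefore applies with $m_k=\frac12\omega\sqrt n\,g^{k-1}$. By (14), the error of some collector of $\mathcal G_{k+1}$ can reach $(1-2\epsilon)\lambda m_k$ in one coordinate. This exceeds $R$ for large $k$. Nonzero initial errors are treated as in (I).

It remains to identify the Frobenius rule, which minimizes $\|H_i\bar A_{ij}H_j^\flat\|_F$ over $L_{ij}$. Since $H_i$ has full column rank, the normal equations are

$$\bar A_{ij}(H_j^\top H_j)^{-1}C_j^\top=0.$$

Hence $\bar A_{ij}$ vanishes on the $H_j^\top H_j$-orthogonal complement of $\ker C_j$, and it agrees with $A_{ij}$ on $\ker C_j$. It follows that $\bar A_{ij}=A_{ij}\Pi_j$, where $\Pi_j$ is the $H_j^\top H_j$-orthogonal projection onto $\ker C_j$. This projection does not depend on $i$. ∎
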